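# A short proof of strong convergence for an alternating method for two variational inclusion problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Chen and Chuang studied an anchored forward-backward method that alternates between two variational inclusions in a real Hilbert space. Each inclusion is the sum of an inverse-strongly monotone mapping and a maximal monotone operator. They showed that the iterates converge strongly to the common solution nearest to the anchor, provided that a common solution exists, the anchor weights tend to zero and have divergent sum, the forward-backward weights stay away from zero, and the step sizes stay in compact subsets of the usual ranges. We give a short, self-contained proof of this theorem. It uses one energy inequality and one weakly convergent subsequence. It needs no division into cases, no lemma on real sequences, and no preliminary proof of boundedness or asymptotic regularity. As an application, we recover their convergence theorem for consistent multiple sets split feasibility problems.

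**MSC:** 47J25; 47H05; 47H09

**Keywords:** variational inclusion; forward-backward method; Halpern iteration; maximal monotone operator; split feasibility problem

## 1 Introduction

Given closed convex subsets $C_1,C_2$ of a real Hilbert space $\mathcal H$, the convex feasibility problem asks for a point of $C_1\cap C_2$. Projection methods for it are surveyed in [1]. Hundal [2] showed that alternating projections need not converge in norm. A standard remedy, which goes back to Halpern [3], is to pull each iterate slightly toward a fixed anchor $u$.

The convex feasibility problem and the split feasibility problem of Censor and Elfving [4] are, when consistent, instances of the following problem:

$$\text{Find } \bar x\in\Omega:=(B_1+G_1)^{-1}(0)\cap(B_2+G_2)^{-1}(0),$$

where $B_1,B_2$ are inverse-strongly monotone and $G_1,G_2$ are maximal monotone. In 2012, Boikanyo and Moroşanu [5] treated the case $B_1=B_2=0$ by an anchored method of alternating resolvents. In 2013, Lin *et al.* [6] extended that method to

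$$
\begin{cases}
v_{2n+1}=a_nu+b_nv_{2n}+c_nJ^{G_1}_{\delta_n}(I-\delta_nB_1)v_{2n}, & n\ge 0,\\
v_{2n}=f_nu+g_nv_{2n-1}+h_nJ^{G_2}_{\gamma_n}(I-\gamma_nB_2)v_{2n-1}, & n\ge 1.
\end{cases}
\tag{1.1}
$$

Their main result [6, Theorem 3.1] is that $v_n\to P_\Omega u$ under the conditions recalled in Section 3. Their proof first bounds the iterates and then divides into two cases, according to whether the errors of the odd iterates eventually decrease. One case uses a variant of Xu's lemma [7], and the other uses Maingé's lemma [8]. Weak cluster points are identified by extracting convergent step sizes, comparing resolvents, and applying the demiclosedness principle.

The shortest earlier arguments that we know for methods of this kind move the two cases into a lemma on real sequences, such as that of Saejung and Yotkaew [9]. The closest to ours is the proof of Khatibzadeh and Mohebbi [10, Theorem 2.3]. It bounds the iterates and then verifies the hypothesis of that lemma. It assumes that vanishing residuals along any subsequence force the weak cluster points to be common fixed points, which generally fails when two operators alternate. For the related hybrid steepest descent method, there are general theorems in which the operators may be used in turn; see [11] and [12, Section 6.2]. Dinis and Pinto [13] gave a quantitative analysis of alternating resolvents that avoids weak compactness. Recently, Barros *et al.* [14] treated Halpern iterations in $\mathbb R^n$ by means of another lemma on real sequences.

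In this paper, we prove the theorem of Lin *et al.* directly. We subtract a small multiple of the squared residual from the squared error, which gives an energy $E_k$ whose decrease in a single step involves both inclusions. If $\alpha_k$ is the anchor weight at step $k$, we show that for each $\varepsilon>0$,

$$E_{k+1}-\varepsilon\le(1-\alpha_k)(E_k-\varepsilon)\quad\text{for all large }k.$$

Indeed, infinitely many failures would produce a common solution closer to $u$ than $P_\Omega u$. Iterating this inequality finishes the proof. Beyond elementary Hilbert space theory, the only result that we quote is Minty's theorem, which is needed to define (1.1).

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $P_Cu$ be the point of $C$ nearest to $u$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Recall that bounded sequences have weakly convergent subsequences and that closed convex sets are weakly closed.

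For $\kappa>0$, a mapping $B:C\to\mathcal H$ is *$\kappa$-inverse-strongly monotone* ($\kappa$-ism) if

$$\langle Bx-Bz,x-z\rangle\ge\kappa\|Bx-Bz\|^2\quad\text{for all }x,z\in C.$$

A set-valued operator $G$ is *monotone* if $\langle x'-z',x-z\rangle\ge0$ whenever $x'\in Gx$ and $z'\in Gz$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case, Minty's theorem [15] states that the resolvent $J^G_\lambda=(I+\lambda G)^{-1}$ is single-valued and defined on all of $\mathcal H$ for each $\lambda>0$.

Let $v=\alpha u+\beta x+\theta y$, where $\alpha,\beta,\theta\ge0$ and $\alpha+\beta+\theta=1$. For every $p\in\mathcal H$,

$$\|v-p\|^2+\alpha\|u-v\|^2\le\alpha\|u-p\|^2+\beta\|x-p\|^2+\theta\|y-p\|^2.\tag{2.1}$$

To see this, expand the three squares on the right about $v$. The cross terms cancel, so the right side exceeds the left by $\beta\|x-v\|^2+\theta\|y-v\|^2$.

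The next lemma contains two standard properties of forward-backward steps (see [16] for background). We derive both from one inequality.

**Lemma 2.1** *Let $B:C\to\mathcal H$ be $\kappa$-ism, and let $G$ be maximal monotone with domain in $C$. Put $Z=(B+G)^{-1}(0)$ and $T_\lambda=J_\lambda^G(I-\lambda B)$ for $\lambda>0$.*

(i) *If $x\in C$ and $z\in Z$, then*
$$\|T_\lambda x-z\|^2\le\|x-z\|^2-\Big(1-\frac{\lambda}{2\kappa}\Big)\|x-T_\lambda x\|^2.$$

(ii) *If $x_k\in C$, $x_k\rightharpoonup z$, $\inf_k\lambda_k>0$ and $x_k-T_{\lambda_k}x_k\to0$, then $z\in Z$.*

*Proof* The equation $y=T_\lambda x$ means that $(x-y)/\lambda-Bx\in Gy$. In particular, $Z$ is the fixed point set of each $T_\lambda$. For $x,z\in C$, put $e=x-T_\lambda x$ and $w=z-T_\kappa z$. Since $G$ is monotone and $B$ is $\kappa$-ism,

$$
\begin{aligned}
\Big\langle\frac e\lambda-\frac w\kappa,\;T_\lambda x-T_\kappa z\Big\rangle
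&\ge\langle Bx-Bz,\;(x-z)-(e-w)\rangle\\
&\ge\kappa\|Bx-Bz\|^2-\|Bx-Bz\|\,\|e-w\|\\
&\ge-\frac{\|e-w\|^2}{4\kappa}.
\end{aligned}
\tag{2.2}
$$

(i) Here $w=0$, so (2.2) gives $2\langle e,T_\lambda x-z\rangle\ge-\frac{\lambda}{2\kappa}\|e\|^2$. Insert this into
$$\|x-z\|^2=\|T_\lambda x-z\|^2+2\langle e,T_\lambda x-z\rangle+\|e\|^2.$$

(ii) We have $z\in C$. Take $x=x_k$ and $\lambda=\lambda_k$ in (2.2). Then $e\to0$, $e/\lambda_k\to0$ and $T_{\lambda_k}x_k-T_\kappa z\rightharpoonup w$. In the limit, $-\|w\|^2/\kappa\ge-\|w\|^2/(4\kappa)$. Hence $w=0$, that is, $z\in Z$. $\square$

A point $z\in C$ lies in $Z$ exactly when $\|T_\kappa x-z\|^2\le\|x-z\|^2$ for all $x\in C$: use (i) in one direction and $x=z$ in the other. These conditions are affine in $z$, so $Z$ is closed and convex.

## 3 Main results

For $i=1,2$, let $B_i:C\to\mathcal H$ be $\kappa_i$-ism, and let $G_i$ be a maximal monotone operator on $\mathcal H$ with domain in $C$. By Section 2, the common solution set $\Omega$ is closed and convex.

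Since (1.1) evaluates $B_1$ or $B_2$ at every iterate, to say that it generates a sequence includes that the sequence lies in $C$. This is implicit in [6]. It is automatic if $C=\mathcal H$, or more generally if $u,v_0\in C$.

The following is [6, Theorem 3.1], except that we do not require $0<a_n<1$ or $0<f_n<1$.

**Theorem 3.1** *Assume that $\Omega\ne\emptyset$. Let $u\in\mathcal H$, and let $\{v_n\}$ be any sequence generated by (1.1), where $a_n,b_n,c_n,f_n,g_n,h_n\in[0,1]$ and $a_n+b_n+c_n=f_n+g_n+h_n=1$. Assume that*

(i) *$a_n\to0$ and $f_n\to0$;*

(ii) *$\sum_n a_n=\infty$ or $\sum_n f_n=\infty$;*

(iii) *$0<\inf_n\delta_n\le\sup_n\delta_n<2\kappa_1$ and $0<\inf_n\gamma_n\le\sup_n\gamma_n<2\kappa_2$;*

(iv) *$\liminf_n c_n>0$ and $\liminf_n h_n>0$.*

*Then $v_n\to P_\Omega u$.*

*Proof* Write (1.1) as $v_{k+1}=\alpha_ku+\beta_kv_k+\theta_ky_k$, where

$$
(\alpha_k,\beta_k,\theta_k,y_k)=
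\begin{cases}
\big(a_n,b_n,c_n,J^{G_1}_{\delta_n}(I-\delta_nB_1)v_k\big), & k=2n,\\
\big(f_n,g_n,h_n,J^{G_2}_{\gamma_n}(I-\gamma_nB_2)v_k\big), & k=2n-1.
\end{cases}
$$

Then $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Put

$$p=P_\Omega u,\qquad d=\|u-p\|,\qquad s_k=\|v_k-p\|^2,\qquad r_k=\|v_k-y_k\|^2.$$

By Lemma 2.1(i) and conditions (iii) and (iv), there is $\rho>0$ such that, for all large $k$,

$$\theta_k\|y_k-p\|^2\le\theta_ks_k-2\rho r_k.\tag{3.1}$$

We consider only such $k$. In particular $2\rho r_k\le s_k$, so the energy $E_k:=s_k-\rho r_k$ satisfies $E_k\ge s_k/2$. By (2.1) and (3.1),

$$s_{k+1}\le(1-\alpha_k)s_k-2\rho r_k+\alpha_k\big(d^2-\|u-v_{k+1}\|^2\big).$$

Subtracting $\rho r_{k+1}$ and using $(1-\alpha_k)s_k-\rho r_k\le(1-\alpha_k)E_k$, we obtain

$$E_{k+1}\le(1-\alpha_k)E_k+\alpha_k\big(d^2-\|u-v_{k+1}\|^2\big)-\rho(r_k+r_{k+1}).\tag{3.2}$$

Fix $\varepsilon>0$. We claim that there is $N$ such that

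$$E_{k+1}-\varepsilon\le(1-\alpha_k)(E_k-\varepsilon)\quad\text{for all }k\ge N.\tag{3.3}$$

Otherwise, by (3.2), infinitely many $k$ satisfy

$$0\le\rho(r_k+r_{k+1})<\alpha_k\big(d^2-\varepsilon-\|u-v_{k+1}\|^2\big).\tag{3.4}$$

Along these indices, $\|u-v_{k+1}\|^2<d^2-\varepsilon$ and $r_k+r_{k+1}\le\alpha_kd^2/\rho\to0$. Pass to a subsequence of them, all of the same parity, along which $v_{k+1}\rightharpoonup q$. Then $\|u-q\|^2\le d^2-\varepsilon$. Along this subsequence,

$$(1-\alpha_k)(v_{k+1}-v_k)=\alpha_k(u-v_{k+1})+\theta_k(y_k-v_k)\to0,$$

so $v_k\rightharpoonup q$ as well. The steps $k$ all use one of the pairs $(B_i,G_i)$, and the steps $k+1$ all use the other. Applying Lemma 2.1(ii) to $v_k$ and to $v_{k+1}$ therefore gives $q\in\Omega$. This is impossible, because $\|u-q\|<d=\operatorname{dist}(u,\Omega)$. Hence (3.3) holds.

Iterating (3.3) and using $\sum_k\alpha_k=\infty$, we get

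$$E_{k+1}-\varepsilon\le(E_N-\varepsilon)\prod_{j=N}^k(1-\alpha_j)\to0.$$

Thus $\limsup_k s_k\le2\limsup_k E_k\le2\varepsilon$. Since $\varepsilon$ was arbitrary, $v_k\to p$. $\square$

**Remark 3.1**

(i) Several ingredients have earlier sources. Estimating with a difference of squared distances to $u$, instead of an inner product, is familiar in Hadamard spaces; see [10, (2.4)]. The observation that the residual is small wherever descent fails underlies Maingé's method [8], and also [9] and [14, Lemma 3.1]. Correcting a squared distance by a residual term is a common Lyapunov device. The final product estimate is the elementary case of Xu's lemma [7].

(ii) The simplification comes from examining failures of (3.3), rather than failures of monotonicity of the errors. The single inequality (3.4) supplies the boundedness of the subsequence, the vanishing of both residuals, and the strict gap that gives the contradiction.

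(iii) The estimate preceding (3.2) in [6] is Lemma 2.1(i) with $1$ in place of $1-\lambda/(2\kappa)$. That form fails for $G=0$, $B=I$, $\kappa=1$ and $\lambda=3/2$. Lemma 2.1(i) repairs this step on the whole range of step sizes in condition (iii).

The result for one inclusion [6, Theorem 3.2] follows at once.

**Theorem 3.2** *Assume that $Z=(B_1+G_1)^{-1}(0)\neq\emptyset$. Let $u\in\mathcal H$, and let $\{x_n\}\subset C$ satisfy*

$$x_{n+1}=a_nu+b_nx_n+c_nJ^{G_1}_{\delta_n}(I-\delta_nB_1)x_n,$$

*where $a_n,b_n,c_n\in[0,1]$ and $a_n+b_n+c_n=1$. If $a_n\to0$, $\sum_na_n=\infty$, $\liminf_nc_n>0$ and $0<\inf_n\delta_n\le\sup_n\delta_n<2\kappa_1$, then $x_n\to P_Zu$.*

*Proof* Apply Theorem 3.1 with $(B_2,G_2)=(B_1,G_1)$. Use the parameters of even index in the first line of (1.1) and those of odd index in the second. $\square$

## 4 Applications

For $i=1,2$, let $G_i$ be maximal monotone on $\mathcal H$, and let $A_i$ be a bounded linear operator from $\mathcal H$ to a real Hilbert space $\mathcal K_i$. Let $F_i:\mathcal K_i\to\mathcal K_i$ be firmly nonexpansive, which is equivalent to $I-F_i$ being $1$-ism. The multiple sets split feasibility problem considered in [6] has the solution set

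$$\Gamma=\{x\in\mathcal H:\ 0\in G_ix\text{ and }F_iA_ix=A_ix\text{ for }i=1,2\}.$$

A standard reduction (compare [17]) gives [6, Theorem 4.2], with the usual step size bound $2/\|A_i\|^2$ in place of $2/(\|A_i\|^2+2)$.

**Theorem 4.1** *Assume that $\Gamma\ne\emptyset$. Let $u,v_0\in\mathcal H$, and define $\{v_n\}$ by (1.1) with $B_i=A_i^*(I-F_i)A_i$. Let the weights be as in Theorem 3.1, including conditions (i), (ii) and (iv). Assume that*

$$\inf_n\delta_n>0,\qquad\inf_n\gamma_n>0,\qquad\sup_n\delta_n<\frac{2}{\|A_1\|^2},\qquad\sup_n\gamma_n<\frac{2}{\|A_2\|^2},$$

*where $2/0=\infty$. Then $v_n\to P_\Gamma u$.*

*Proof* Put $R_i=(I-F_i)A_i$, so that $B_i=A_i^*R_i$. If $\kappa_i>0$ and $\kappa_i\|A_i\|^2\le1$, then

$$\langle B_ix-B_iz,x-z\rangle\ge\|R_ix-R_iz\|^2\ge\kappa_i\|B_ix-B_iz\|^2\tag{4.1}$$

for all $x,z\in\mathcal H$. Thus $B_i$ is $\kappa_i$-ism, and we can choose $\kappa_1,\kappa_2$ so that condition (iii) of Theorem 3.1 holds.

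Clearly $\Gamma\subset\Omega$. Conversely, let $x\in\Omega$ and fix $z\in\Gamma$. Since $-B_ix\in G_ix$ and $0\in G_iz$, monotonicity gives $\langle B_ix,x-z\rangle\le0$. As $R_iz=0$ and $B_iz=0$, (4.1) yields $R_ix=0$. Hence $B_ix=0$ and $0\in G_ix$, so $x\in\Gamma$. Therefore $\Omega=\Gamma$, and Theorem 3.1 applies with $C=\mathcal H$. $\square$

**Remark 4.1** Let $G_i$ be the normal cone operator of a nonempty closed convex set $C_i$, so that $J_\lambda^{G_i}=P_{C_i}$. Let $F_i=P_{Q_i}$ for a nonempty closed convex set $Q_i\subset\mathcal K_i$. Theorem 4.1 then applies to the problem of finding $x\in C_1\cap C_2$ with $A_1x\in Q_1$ and $A_2x\in Q_2$, whenever it has a solution. Taking $A_i=I$ gives convex feasibility problems, and taking each $Q_i$ to be a single point gives convexly constrained linear inverse problems. If $u=0$, the limit is the solution of minimum norm.

## References

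1. Bauschke, HH, Borwein, JM: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367-426 (1996)
2. Hundal, H: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
3. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
4. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
5. Boikanyo, OA, Moroşanu, G: A contraction proximal point algorithm with two monotone operators. Nonlinear Anal. **75**, 5686-5692 (2012)
6. Lin, LJ, Chen, YD, Chuang, CS: Solutions for a variational inclusion problem with applications to multiple sets split feasibility problems. Fixed Point Theory Appl. **2013**, Article ID 333 (2013)
7. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. (2) **66**, 240-256 (2002)
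8. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
9. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742-750 (2012)
10. Khatibzadeh, H, Mohebbi, V: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979 (2016)
11. Cegielski, A, Zalas, R: Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators. Numer. Funct. Anal. Optim. **34**, 255-283 (2013)
12. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534 (2017)
13. Dinis, B, Pinto, P: Effective metastability for a method of alternating resolvents. arXiv:2101.12675 (2021)
14. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
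15. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
17. Byrne, C: A unified treatment of some iterative algorithms in signal processing and image reconstruction. Inverse Probl. **20**, 103-120 (2004)
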